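\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{Bandit Optimization of Smoothed Piecewise Constant Functions\\ in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret exponent for bandit optimization of \emph{smoothed}
piecewise constant functions of $d$ parameters. In the model of \citet{CK17}, each
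coordinate is cut into $k$ pieces at independent random positions whose densities
are at most $\sigma$. The known regret bound is $\tilde O(T^{2/3})$ for one
parameter and deteriorates to $\tilde O(T^{(d+1)/(d+2)})$ for $d$ parameters. We
prove that the minimax regret is $(k\sigma)^{d/3}\,T^{2/3+o(1)}$ for every fixed
$d$, so the exponent does not depend on the dimension. The $o(1)$ cannot be replaced
by logarithmic factors: in dimension $10$, every algorithm suffers regret
$T^{2/3}e^{\Omega(\sqrt{\log T})}$. The upper bound also covers adaptive
adversaries, piecewise linear payoffs and arbitrary constraints on the parameters.
\end{abstract}

\section{Introduction}

Suppose that a heuristic with $d$ tunable parameters is run once on each instance in
a stream, and that we observe only the quality of its output. We would like to do
almost as well as the best fixed setting of the parameters. The quality is typically
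a discontinuous function of the parameters, and in the worst case this makes learning
impossible \citep{GR17}. Following the smoothed analysis of \citet{ST04},
\citet{CK17} let an adversary choose piecewise constant payoffs whose discontinuities
are placed with some random imprecision. For one parameter they obtained regret
$\tilde O(T^{2/3})$ after $T$ rounds.

Cohen-Addad and Kanade also remarked, deferring the proof, that their bandit result
extends to functions that are constant on boxes in $[0,1]^d$, at the cost of a factor
exponential in $d$. The extension that was later proved is much weaker. It treats the
points of a grid as unrelated arms and has regret $\tilde O(T^{(d+1)/(d+2)})$
\citep{BDV18}. Reaching average regret $\epsilon$ then takes $\epsilon^{-(d+2)}$
instances, where the remark promises about $\epsilon^{-3}$. For Lipschitz payoffs this
curse of dimensionality is unavoidable \citep{KSU08}, and one might expect
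discontinuous payoffs to be at least as hard.

We show that $\epsilon^{-3-o(1)}$ instances suffice in every fixed dimension. We also
show that the remark, read literally, is false.

\subsection{Our Results}

For every $d$ and $\delta>0$ we give an algorithm whose expected regret is at most
\[ C_{d,\delta}\,(k\sigma)^{d/3}\,T^{2/3+\delta} \]
(Corollary~\ref{cor:main}). It sees one function value per round and is told nothing
about the discontinuities.

Three lower bounds complement this. First, every algorithm has regret
$\Omega_d(\min\{T,(k\sigma)^{d/3}T^{2/3}\})$, so the dependence on $k$, $\sigma$ and
$T$ is optimal up to $T^\delta$ (Theorem~\ref{thm:lower}(a)). Second, if the
perturbations of different coordinates may be dependent, the regret is
$\Omega(T^{(d+1)/(d+2)})$ (Theorem~\ref{thm:lower}(b)). Hence no analysis that uses
only the spread of the discontinuities can give our bound. Third, for $d\ge10$ and
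$k=\sigma=2$ the regret is at least
\[ T^{2/3}\exp\big(c\sqrt{\log T}\big) \]
(Theorem~\ref{thm:girth}). The price of additional parameters is therefore smaller
than every power of $T$, but can be larger than every power of $\log T$.

The upper bound starts from the fact that independent perturbations make the expected
payoff $\epsilon$-close to a linear function of $N\approx1/\epsilon$ features. This is
not enough. Linear bandit algorithms amplify an approximation error by $\sqrt N$, and
$\sqrt{NT}+\epsilon\sqrt N\,T$ balances at $T^{3/4}$. Our feature vectors, however,
have a bounded number of nonzero entries. We prove that among any $N^{1+\delta}$ such
vectors, one is a linear combination of the others with coefficients of $\ell_1$ norm
$\exp((\log\log N)^{O(1)})$ (Theorem~\ref{thm:dep}). This yields payoff estimates with
small bias and small variance under every sampling distribution, which is what
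exponential weights needs. The third lower bound runs in the opposite direction. It
embeds in the cube a family of sparse vectors for which some amplification is
unavoidable.

\subsection{Related Work}

The closest works are \citet{CK17} and \citet{BDV18}. The latter introduced
\emph{dispersion}, and its exponent $(d+1)/(d+2)$ is the best that we know to have been
proved for our problem. \citet{MBB26} study the $d$-dimensional model with independent
cuts in fixed directions, and give data structures for running exponential weights and
Exp3 in it. Better rates are known with richer feedback, such as observing the whole
piece that was played \citep{BDP20} or, for Lipschitz payoffs, evaluating two points
\citep{ERCMG26}. \citet{TG13} avoid the curse of dimensionality by assuming that few
coordinates matter. Here all coordinates matter and may interact.

Our features are sparse grids \citep{Smo63,BG04}. The $\sqrt N$ amplification for
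general features is studied by \citet{DKWY20} and \citet{LSW20}. \citet{DY23} consider
sparse \emph{parameter} vectors, which is a different assumption. Our algorithm
expresses each action through other actions, as do barycentric spanners \citep{AK08},
and uses an optimistic bonus in the style of Exp3.P \citep{ACFS02}.

For the edge vectors of a graph, a stronger form of Theorem~\ref{thm:dep} follows from
the localization of electrical flows \citep{SRS18}. Our proof is different and borrows
four ideas: finding an expander by maximizing a density \citep{KS96}, deriving mixing
from the expansion of small sets \citep{GMT06}, the cancellation of disconnected terms
in many-body scattering \citep{Wei64}, and down-weighting rows of large leverage
\citep{CLMMPS15}. Theorem~\ref{thm:girth} uses the large-girth construction of
\citet{Mar82}. Vectors that decay geometrically along a tree were used to study sparse
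matrices by \citet{GMM22}.

\subsection{Discussion}

The earlier analyses use smoothing to keep discontinuities from piling up. Our results
show that the independence of the perturbations is a second resource, and that in the
bandit setting it decides the exponent.

Several questions remain. Our constant $C_{d,\delta}$ is very large. The algorithm
solves linear programs of size $T^{O(d)}$, so it lacks the polylogarithmic running time
that is available for $d=1$. We do not know the exact order of the $T^{o(1)}$ factor,
or whether $\tilde O(T^{2/3})$ is possible for $2\le d\le9$.

\section{Setting}

The decision space is a known nonempty set $\calD\subseteq[0,1)^d$. Let
$\kappa=\lceil k\sigma\rceil$. Round $t$ proceeds as follows.
\begin{enumerate}
\item For each coordinate, the adversary chooses the distribution of $k-1$ \emph{cuts}
in $(0,1)$. Each cut must have density at most $\sigma$.
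\item Nature draws the cuts, independently for different coordinates. They divide each
axis into intervals $[a,b)$, and hence the cube into at most $k^d$ boxes.
\item The adversary chooses $f_t:[0,1)^d\to[0,1]$, constant on each box.
\item The learner plays $x_t\in\calD$ and observes only $f_t(x_t)$.
\end{enumerate}
The adversary may use all earlier rounds, but $x_t$ and $f_t$ are independent given the
past. We write $\E_t$ for expectation given the past and $F_t=\E_tf_t$. The horizon
$T\ge3$ is known, and the \emph{regret} is
\[ \E\Big[\sup_{x\in\calD}\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(x_t)\Big]. \]

For the upper bound we allow more. On each box, $f_t$ may be any $C^d$ function with
$|\partial_Sf_t|\le\kappa^{|S|}$ for all $S\subseteq[d]$, where
$\partial_S=\prod_{i\in S}\partial/\partial x_i$. This includes linear pieces with
slopes at most $\kappa$. For the lower bounds we take $\calD=[0,1)^d$ and use a
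\emph{weak} adversary, as in \citet{CK17}: it is oblivious, all its cuts are
independent, and it fixes the $k^d$ constant values before the cuts are drawn.

We record two observations. A vector is \emph{$m$-sparse} if it has at most $m$ nonzero
entries.

\begin{observation}\label{obs:net}
There is a set $\calX\subseteq\calD$ of at most $(\kappa T)^d$ points such that
restricting the supremum in the regret to $\calX$ lowers it by at most
$d(\ln(d\kappa T)+3)$.
\end{observation}
\begin{proof}
Divide each axis into $\kappa T$ equal intervals, and pick a point of $\calD$ in each
resulting cube that meets $\calD$. On such a cube $f_t$ varies by at most $d/T$, unless
a cut falls in one of its $d$ intervals. A given interval receives a cut in round $t$
with conditional probability at most $1/T$, so the number $Z$ of such rounds satisfies
$\E e^Z\le e^{e-1}$. The expected maximum of $Z$ over the $d\kappa T$ intervals is thus
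at most $\ln(d\kappa T)+2$.
\end{proof}

\begin{observation}\label{obs:grid}
For integers $Q\ge2$ and $\ell\ge1$, let $m=(\ell+d+1)^d$ and $N=m\kappa^dQ^{\ell+d}$.
There is a map $\phi$ from $[0,1)^d$ to $m$-sparse vectors in $\R^N$ such that for every
$t$ some $\theta_t$ satisfies
$\sup_x|F_t(x)-\langle\theta_t,\phi(x)\rangle|\le C_{d,\ell}\,Q^{-\ell}$.
\end{observation}
\begin{proof}
Let $z^{(j)}$ be $z$ rounded down to a multiple of $1/(\kappa Q^j)$. For a function of
one variable put $\Delta_0g(z)=g(z^{(0)})$ and $\Delta_jg(z)=g(z^{(j)})-g(z^{(j-1)})$.
For $j\in\mathbb Z_{\ge0}^d$, let $\Delta_j$ apply $\Delta_{j_i}$ in each coordinate $i$,
and let $|j|=\sum_ij_i$.

Fix $x$ and $j$. For $i\in S_0=\{i:j_i\ge1\}$ let $U_i=(x_i^{(j_i-1)},x_i^{(j_i)}]$, so
that $\kappa|U_i|\le Q^{1-j_i}$. If $S\subseteq S_0$ is the set of coordinates $i$ that
have a cut in $U_i$, then
$|\Delta_jf_t(x)|\le2^{|S|}\prod_{i\in S_0\setminus S}\kappa|U_i|$. By independence, a
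given $S$ occurs with probability at most $\prod_{i\in S}\kappa|U_i|$. Summing over $S$,
\[ |\Delta_jF_t(x)|\le3^dQ^{d-|j|}. \]
Since the cuts have densities, $F_t$ is continuous, and telescoping gives
$F_t=\sum_j\Delta_jF_t$. The terms with $|j|>\ell+d$ contribute at most
$C_{d,\ell}Q^{-\ell}$. Each of the at most $m$ other terms is constant on the cells of a
fixed partition into $\kappa^dQ^{|j|}$ boxes. Let $\phi$ list the indicators of all these
cells, padded with zeros.
\end{proof}

\section{Bandit Setting}

Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} gives the
algorithm, whose analysis uses a theorem that we prove in Section~\ref{sec:dep}.

\subsection{Lower Bounds for Smoothed Adversaries}\label{sec:lower}

Our adversaries make their choices at random, independently in each round. By averaging,
each bound then holds for some fixed sequence of choices. We use the standard testing
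argument of \citet{ACFS02}.

\begin{lemma}\label{lem:test}
Let $M\ge4$. For $y=0,\dots,M$, suppose that under $P_y$ the functions $f_t$ are i.i.d.\
and $\{0,1\}$-valued, with mean $\mu_y:[0,1)^d\to[\frac14,\frac34]$. Let $B_1,\dots,B_M$
be disjoint sets such that $\mu_y\le\sup\mu_y-\epsilon$ outside $B_y$. If
\begin{equation}\label{eq:test}
\frac1M\sum_{y=1}^M\E_{P_0}\sum_{t=1}^T\big(\mu_y(x_t)-\mu_0(x_t)\big)^2\le\frac1{12},
\end{equation}
then the learner has regret at least $\epsilon T/4$ under some $P_y$.
\end{lemma}
\begin{proof}
Bernoulli distributions with means $a,b\in[\frac14,\frac34]$ have Kullback--Leibler
divergence at most $\frac{16}3(a-b)^2$. By the chain rule, the divergence between the
laws of the learner's history under $P_0$ and $P_y$ is at most $1/2$ on average over $y$.
By Pinsker's inequality their average total variation distance is at most $1/2$. So the
expected number of plays in $B_y$ under $P_y$ is on average at most $T/M+T/2\le3T/4$.
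\end{proof}

\begin{theorem}\label{thm:lower}
(a) For $k,\sigma\ge2$, every algorithm has regret at least
$c_d\min\{T,(k\sigma)^{d/3}T^{2/3}\}$ against some weak adversary.
(b) If the cuts of a round may be dependent, then for $k=3$ and $\sigma=2$ every
algorithm has regret at least $c_dT^{(d+1)/(d+2)}$ against some adversary.
\end{theorem}
\begin{proof}
For an integer $K\ge4$ let $w=1/(4K)$. Divide $[0,\frac12)^d$ into $M=K^d$ cubes $B_y$ of
side $2w$, and let $\mu_0=\frac12$.

(a) Put $\kappa'=(k-1)\sigma$ and assume $K\ge\kappa'$. Under $P_y$, draw independent
uniform signs $\xi_i$. Each cut in coordinate $i$ has density $\sigma$ on one half of the
$i$th side of $B_y$, the right half if $\xi_i=1$ and the left half otherwise. Its
remaining mass is uniform on $[\frac12,1)$. The box containing the origin has value
$(1+\prod_i\xi_i)/2$, and the other boxes take an independent fair bit. Then
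\[ \mu_y(x)=\frac12+\frac12\prod_{i=1}^d
\E\big[\xi_i\one\{\text{coordinate $i$ has no cut in }[0,x_i]\}\big]. \]
The $i$th factor lies in $[0,\kappa'w/2]$ and vanishes outside the $i$th side of $B_y$.
At the midpoint of that side it equals $\frac12(1-(1-\sigma w)^{k-1})\ge\kappa'w/4$. So
Lemma~\ref{lem:test} applies with $\epsilon=\frac12(\kappa'w/4)^d$ whenever
$12T(\kappa'w)^{2d}\le K^d$. The least admissible $K$ gives the bound.

(b) With probability $w$, every coordinate $i$ has one uniform cut in each half of the
$i$th side of $B_y$. Otherwise the two cuts of every coordinate coincide at a uniform
point of $[\frac12,1)$. The middle box, which is empty in the second case, has value $1$,
and the others take a fair bit. Then $\mu_y-\frac12$ vanishes outside $B_y$ and has
maximum $w/2$. Apply Lemma~\ref{lem:test} with $K=4\lceil T^{1/(d+2)}\rceil$.
\end{proof}

For constant $k\sigma$, part (a) hides a bump of height $\epsilon$ in one of about
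$1/\epsilon$ places. To use more places, we first make it costly to play outside a
carefully chosen finite set. We then build functions that, by cancellation, look like
isolated bumps on that set.

\begin{theorem}\label{thm:girth}
There is $c>0$ such that for $d\ge10$, $k=\sigma=2$ and all large $T$, every algorithm
has regret at least $T^{2/3}\exp(c\sqrt{\ln T})$ against some weak adversary.
\end{theorem}
\begin{proof}
\emph{Available means.} Let $\calG$ be the convex hull of the products
$\prod_{i\in S}g_i(x_i)$, where $S\ne\emptyset$ and each $g_i$ is $1$-Lipschitz with
$g_i(0)=g_i(1)=0$. For every $g\in\calG$, a weak adversary can generate a
$\{0,1\}$-valued function with mean $\frac12+g$. It suffices to check this for one
product. Draw uniform signs $\xi_i$, and give the cut in coordinate $i\in S$ the
distribution function $z+\xi_ig_i(z)$, whose density is at most $2$. Let $\chi_i(z)$ be
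$-1$ to the left of this cut and $1$ elsewhere. Then $\E[\xi_i\chi_i(z)]=2g_i(z)$. Use
the function $\frac12(1+\prod_{i\in S}\xi_i\chi_i(x_i))$ with probability $2^{1-|S|}$,
and a constant fair bit otherwise.

\emph{A hypergraph of large girth.} Let $r=\lfloor c_0\sqrt{\ln T}\rfloor$ for a small
constant $c_0$, and put $D=2^r$ and $W=(2D)^r$. Let $\Gamma=\mathrm{SL}_2(\mathbb F_p)$
and $Q=|\Gamma|$, where $p$ is the least prime with $DQ^9\ge T$. By Bertrand's postulate
$DQ^9=\Theta(T)$. If $c_0$ is small enough, then $WD^2=o(Q)$.

The integer matrices $U=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and
$V=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a group
\citep[see][]{Mar82}, and hence so do the matrices $U^jVU^{-j}$, $1\le j\le3D$. A reduced
word of length at most $4r$ in the latter has entries of size $2^{O(r^2)}$, which is less
than $p-1$ for small $c_0$. Reducing modulo $p$, we obtain elements
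$\gamma_{i,s}\in\Gamma$, for $i\in[3]$ and $s\in[D]$, that satisfy no nontrivial relation
of length at most $4r$.

The vertices of our hypergraph are the pairs $(i,g)\in[3]\times\Gamma^3$. For each
\emph{color} $s\in[D]$ and each $g\in\Gamma^3$ there is an edge $(s,g)$ with the three
vertices $(i,g\gamma_{i,s})$, where $g\gamma=(g_1\gamma,g_2\gamma,g_3\gamma)$. There are
$M=DQ^3$ edges, and each vertex lies in one edge of each color.

We grow a tree from an edge $y=(s_0,g)$. The vertices of $y$ have depth $1$ and parent
edge $y$. Each vertex of depth $j<r$ has $D-1$ edges besides its parent edge, and each of
these is the parent edge of its other two vertices, which have depth $j+1$. A vertex of
depth $j$ has the form $(i_j,g\omega)$ for a reduced word
\[ \omega=\gamma_{i_1,s_0}\gamma_{i_1,s_1}^{-1}\gamma_{i_2,s_1}\cdots\gamma_{i_j,s_{j-1}} \]
of length $2j-1$, and different paths give different words. Therefore:
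\begin{equation}\label{eq:distinct}
\text{different paths lead to triples $g\omega$ that differ in all three positions.}
\end{equation}

\emph{Embedding in the cube.} We use ten coordinates, called $x_0$ and $x_{ij}$ for
$i,j\in[3]$. Divide $[0,1)$ into $Q$ equal intervals indexed by $a\in\Gamma$, and let
$\Lambda_a$ be the symmetric tent of height $1$ on interval $a$. It is $2Q$-Lipschitz.
Define $2D$-Lipschitz tents $\Lambda'_s$, $s\in[D]$, in the same way. For a vertex
$v=(i,(v_1,v_2,v_3))$ put $\Lambda_v(x)=\prod_j\Lambda_{v_j}(x_{ij})$. For an edge
$e=(s,g)$, let $B_e$ be the box in which $x_0$ lies in interval $s$ and each $x_{ij}$ lies
in interval $g_j\gamma_{i,s}$. These boxes are disjoint.

If $v$ has depth $j$ in the tree of $y$, let $\theta(v)=\frac13(-\frac12)^{j-1}$, and let
$s_v$ be the color of its parent edge. Define
\begin{align*}
H_y(x)&=\sum_{\mathrm{depth}(v)<r}\theta(v)\Lambda_v(x)
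+\sum_{\mathrm{depth}(v)=r}\theta(v)\Lambda_v(x)\Lambda'_{s_v}(x_0),\\
G(x)&=\frac16\sum_{i=2}^3\sum_{j=1}^3\ \sum_{s\in[D],\,a\in\Gamma}
\Lambda'_s(x_0)\Lambda_{a\gamma_{1,s}}(x_{1j})\Lambda_{a\gamma_{i,s}}(x_{ij}).
\end{align*}
Then $|H_y|\le1$ and $0\le G\le1$. At the center of $B_e$ we have $G=1$ and
$H_y=\one\{e=y\}$. Indeed, the three terms of $y$ add up to $1$, those of any other tree
edge add up to $\theta-\theta/2-\theta/2=0$, and an edge outside the tree has no nonzero
term.

Let $\zeta=1-G$. If $\zeta(x)<1/6$, then each of the six inner sums in $G$ is at least
$1-6\zeta(x)>0$. So $x$ lies in some $B_e$, and all ten tents of that box are at least
$1-6\zeta(x)$. This gives
\begin{equation}\label{eq:bump}
|H_y(x)-\one\{x\in B_y\}|\le24\,\zeta(x),
\end{equation}
which is trivially true when $\zeta(x)\ge1/6$. At most three vertices have
$\Lambda_v(x)\ne0$, and each lies in at most $W$ trees. Hence
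\begin{equation}\label{eq:info}
\sum_yH_y(x)^2\le2+O(W)\,\zeta(x).
\end{equation}

\emph{Membership in $\calG$.} Fix $i$, and let the following sums range over the tree
vertices $(i,\cdot)$ of depth less than $r$. For independent uniform signs
$\alpha_v,\beta_v$,
\[ \sum_v\theta(v)\Lambda_v(x)=\E\Big[
\Big(\sum_v\theta(v)\alpha_v\beta_v\Lambda_{v_1}(x_{i1})\Big)
\Big(\sum_v\alpha_v\Lambda_{v_2}(x_{i2})\Big)
\Big(\sum_v\beta_v\Lambda_{v_3}(x_{i3})\Big)\Big]. \]
By \eqref{eq:distinct}, each factor is a sum of disjoint tents and is $2Q$-Lipschitz. So
the left side lies in $8Q^3\calG$. For depth $r$, draw further signs $\tau_s$, multiply
$\theta(v)$ by $\tau_{s_v}$, and add the factor $\sum_s\tau_s\Lambda'_s(x_0)$. This factor
is $2D$-Lipschitz, but now $|\theta(v)|\le1/D$, so the sum lies in $16Q^3\calG$.
Altogether $H_y\in72Q^3\calG$. The same use of signs, for each color separately, gives
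$G\in8D^2Q^2\calG$.

\emph{Regret.} Put $\Delta=1/(16D^2Q^2)$ and $\epsilon=1/(144Q^3)$, so that
$W\epsilon=o(\Delta)$. The means $\mu_0=\frac12+\Delta G$ and $\mu_y=\mu_0+\epsilon H_y$
are available to a weak adversary. At the center of $B_y$ we have
$\mu_y=\frac12+\Delta+\epsilon$, and outside $B_y$ we have $\mu_y\le\frac12+\Delta$ by
\eqref{eq:bump}.

The regret under $P_0$ is at least $\Delta\,\E_{P_0}\sum_t\zeta(x_t)$. If this is less
than $\epsilon T$, then by \eqref{eq:info} the left side of \eqref{eq:test} is at most
\[ \frac{\epsilon^2}M\Big(2T+O(W)\frac{\epsilon T}\Delta\Big)
\le\frac{3T}{144^2DQ^9}\le\frac1{12}, \]
and Lemma~\ref{lem:test} applies. In either case some adversary forces regret
$\epsilon T/4=\Omega(T^{2/3}D^{1/3})$.
\end{proof}

\subsection{No-Regret Algorithm in Any Dimension}\label{sec:alg}

An \emph{$L$-combination} is a linear combination whose coefficients have $\ell_1$ norm at
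most $L$. For $L\ge1$, call a feature map $\phi:\calX\to\R^N$ \emph{$(M,L)$-redundant} if
in every list of at least $M$ of its values, repetitions allowed, some entry is an
$L$-combination of the others.

Let $p$ be a distribution with full support on $\calX$. Define $r_p(x)$ as the least
$r\ge1$ for which some $c\in\R^{\calX}$ satisfies
\begin{equation}\label{eq:lp}
\sum_yc(y)\phi(y)=\phi(x),\qquad\|c\|_1\le L,\qquad|c(y)|\le r\,p(y)\ \text{ for all }y.
\end{equation}
This is a linear program, and the indicator of $x$ is feasible for large $r$. The second
constraint controls the bias of our estimates and the third controls their variance.

\begin{algorithm}
\textbf{input}: $\calX$, $\phi$, $L\ge1$, $\eta\in(0,1]$ \smallskip\\
\textbf{for} $t=1,\dots,T$ \textbf{do}
\begin{enumerate}
\item Let $p_t(x)\propto\exp(\eta\sum_{s<t}g_s(x))$ on $\calX$. Play $x_t\sim p_t$ and
observe $f_t(x_t)$.
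\item For each $x$, compute $r_{p_t}(x)$ and a solution $c_x$ of \eqref{eq:lp} that attains
it.
\item Let $\hat f_t(x)=c_x(x_t)f_t(x_t)/p_t(x_t)$ and
$b_t(x)=\min\{1,4\eta L\,r_{p_t}(x)\}$.
\item Let $g_t(x)=\hat f_t(x)+b_t(x)$ if $b_t(x)<1$, and $g_t(x)=1$ otherwise.
\end{enumerate}
\caption{Exponential weights with $\ell_1$-bounded estimates}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:tail}
If $\phi$ is $(M,L)$-redundant, then $p\{x:r_p(x)>\rho\}\le4LM/\rho$ for all $\rho>0$.
\end{lemma}
\begin{proof}
We may assume that $j=\lfloor\rho/(2L)\rfloor\ge1$. Let $\pi(x)$ be the probability that
$\phi(x)$ is an $L$-combination of the features of $j$ independent samples from $p$. In any
list of features, fewer than $M$ entries fail to be $L$-combinations of the rest, since
otherwise these entries would violate redundancy. By exchangeability,
$\E_{x\sim p}[1-\pi(x)]\le M/(j+1)$. Hence
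$p\{\pi<\frac12\}\le2M/(j+1)\le4LM/\rho$.

If $\pi(x)\ge\frac12$, let $c$ be the expected coefficient vector of the combination, given
that one exists. It satisfies the first two constraints of \eqref{eq:lp}. A point $y$ is
sampled with probability at most $jp(y)$, so $|c(y)|\le2Ljp(y)\le\rho\,p(y)$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $|\calX|\ge2$ and let $\phi$ be $(M,L)$-redundant. Suppose that each $F_t$ is uniformly
within $\epsilon$ of a linear function of $\phi$. For a suitable $\eta$, the regret of
Algorithm~\ref{alg} against $\calX$ is at most
\[ 16L\sqrt{MT\ln|\calX|\ln T}+4L\epsilon T+2. \]
\end{theorem}
\begin{proof}
Fix $t$ and $x$, and write $r=r_{p_t}(x)$. By \eqref{eq:lp},
\[ |\E_t\hat f_t(x)-F_t(x)|\le2L\epsilon,\qquad|\hat f_t(x)|\le r,\qquad
\E_t\hat f_t(x)^2\le\sum_y\frac{c_x(y)^2}{p_t(y)}\le Lr. \]
We claim that $\eta|g_t(x)|\le1$ and
\begin{align}
\E_t\big[g_t(x)+\eta g_t(x)^2\big]&\le F_t(x)+2L\epsilon+2b_t(x),\label{eq:up}\\
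\E_t\exp\big(\eta(f_t(x)-g_t(x))\big)&\le\exp(2\eta L\epsilon).\label{eq:opt}
\end{align}
All three statements are immediate if $b_t(x)=1$. Otherwise $b_t(x)=4\eta Lr<1$. Then
$|g_t(x)|\le2r$ and $\E_tg_t(x)^2\le2Lr+2\le4Lr$, which gives the first two. The variable
$Z=f_t(x)-\hat f_t(x)$ also satisfies $|Z|\le2r$ and $\E_tZ^2\le4Lr$. Since
$e^z\le1+z+z^2$ for $|z|\le1$, we get
$\E_te^{\eta Z}\le\exp(2\eta L\epsilon+\eta b_t(x))$, which is \eqref{eq:opt}.

The same inequality, applied to the potential $\sum_x\exp(\eta\sum_{s\le t}g_s(x))$, gives
\[ \max_x\sum_tg_t(x)\le\frac{\ln|\calX|}\eta+\sum_t\langle p_t,g_t+\eta g_t^2\rangle. \]
Iterating \eqref{eq:opt}, summing over $x$ and using Jensen's inequality,
\[ \E\max_x\sum_t\big(f_t(x)-g_t(x)\big)\le\frac{\ln|\calX|}\eta+2L\epsilon T. \]
With \eqref{eq:up}, the regret is therefore at most
$2\eta^{-1}\ln|\calX|+4L\epsilon T+2\sum_t\E\langle p_t,b_t\rangle$. By
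Lemma~\ref{lem:tail},
\[ \langle p_t,b_t\rangle=\int_0^1p_t\{4\eta L\,r_{p_t}>z\}\,dz
\le\frac1T+16\eta L^2M\ln T. \]
Take $\eta=\sqrt{\ln|\calX|/(16L^2MT\ln T)}$. If this exceeds $1$, the stated bound exceeds
$T$ and is trivial.
\end{proof}

\begin{corollary}\label{cor:main}
For every $d$ and $\delta>0$, Algorithm~\ref{alg} with suitable inputs has regret at most
$C_{d,\delta}\,(k\sigma)^{d/3}T^{2/3+\delta}$.
\end{corollary}
\begin{proof}
We may assume $T\ge\kappa^d$, as the bound is otherwise trivial. Fix $\ell\ge d$ and
$\delta'\le\frac12$, and let $C$ denote constants that depend on $d,\ell,\delta'$. Take
$\calX$ from Observation~\ref{obs:net}, and $\phi$ from Observation~\ref{obs:grid} with
$Q=\lceil2(T/\kappa^d)^{1/(3\ell)}\rceil$. Then
\[ \epsilon T\le C\kappa^{d/3}T^{2/3},\qquad
N\le C\kappa^{2d/3}T^{1/3+d/(3\ell)}\le CT^2,\qquad\ln|\calX|\le C\ln T. \]
The sparsity of $\phi$ depends only on $d$ and $\ell$. By Theorem~\ref{thm:dep} below,
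$\phi$ is $(M,L)$-redundant with $M\le CN^{1+2\delta'}$ and $L\le CN^{\delta'}$.
Theorem~\ref{thm:alg} and Observation~\ref{obs:net} bound the regret by
$C\kappa^{d/3}T^{2/3+d/(6\ell)+4\delta'}\ln T$. Choose $\ell$ large and $\delta'$ small.
\end{proof}

\noindent\textbf{Running Time.} Each round solves $|\calX|\le(\kappa T)^d$ linear programs
with $O(|\calX|+N)$ variables and constraints. These quantities are polynomial in $T$ for
fixed $d$.

\section{Short Dependencies among Sparse Vectors}\label{sec:dep}

It remains to show that sparse features are redundant. No assumption is made on the
positions or the sizes of their nonzero entries.

\begin{theorem}\label{thm:dep}
For every $m\ge1$ and $\delta\in(0,1)$ there is $C$ with the following property. If $n\ge C$
and $N\le n^{1-\delta}$, then among any $n$ $m$-sparse vectors in $\R^N$, one is an
$L$-combination of the others, where $L=\exp(C(\ln\ln n)^{m^2})$.
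\end{theorem}

Here is the plan. Stack the vectors as the rows of a matrix, and let $\Pi$ be the projection
onto its column space. Every row of $\Id-\Pi$ is a linear dependency, so we want the rows of
$\Pi$ to have small $\ell_1$ norm. We first pass to a subset of the vectors on which certain
random walks mix quickly. We then split $\Pi$ by inclusion--exclusion, and show that if the
pieces are evenly spread over the rows, then each has few large eigenvalues. Finally, a
fixed-point argument finds row weights that make the pieces evenly spread.

In this section $C,C_0,C_1$ depend only on $m$ and $\delta$, and $n$ is large. The letters
$I,J,J',K$ denote nonempty subsets of $[m]$, and $\|\cdot\|$ is the Euclidean or the operator
norm. Write the vectors as
\[ \phi(x)=\sum_{i=1}^ma_i(x)\,e_{h_i(x)},\qquad x\in[n],\quad a_i(x)\in\R,\quad h_i(x)\in[N]. \]

\subsection{Passing to an Expanding Subset}

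For $Y\subseteq[n]$, join $x,y\in Y$ if $h_i(x)=h_i(y)$ for some $i\in J$, and let $s_J(Y)$ be
the size of the largest connected component. Put $\lambda=\delta2^{-m-1}$, and choose a
nonempty $X\subseteq[n]$ that maximizes $|X|\prod_Js_J(X)^{-\lambda}$. Write $s_J=s_J(X)$, and
call the corresponding components of $X$ the \emph{$J$-cells}. The \emph{volume} of a union of
$J$-cells is $s_J$ times their number.

Comparing $X$ with $[n]$ gives $|X|\ge n^{1-\delta/2}$. Hence
\begin{equation}\label{eq:big}
s_J\ge|X|/N\ge n^{\delta/2}\qquad\text{for all }J.
\end{equation}
Components only shrink when points are removed, so comparing $X$ with a subset gives
\begin{equation}\label{eq:stable}
|Y|\le|X|\,\big(s_I(Y)/s_I\big)^\lambda\qquad\text{for all }Y\subseteq X\text{ and all }I.
\end{equation}

\begin{lemma}\label{lem:prune}
There is $\Omega\subseteq X$ with $|\Omega|\ge|X|/2$ such that:
\begin{enumerate}
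\item[(a)] For each $i$, at most $C|\Omega|/s_{\{i\}}$ of the $\{i\}$-cells meet $\Omega$.
\item[(b)] If $A$ is a union of $J$-cells and $A'$ is a union of $J'$-cells, both of volume at
most $z$, then $|\Omega\cap A\cap A'|\le Cz\,(z/s_{J\cup J'})^{\lambda/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r_0$ be a large constant. Delete every $\{i\}$-cell of size at most
$2^{-r_0}s_{\{i\}}$. By \eqref{eq:stable} this removes at most $m2^{-r_0\lambda}|X|$ points.

Next, for each $J,J'$ and each integer $r\ge r_0$, put $I=J\cup J'$ and $z=2^{-r}s_I$, and run
the following process from $Z=\emptyset$. While there are $A,A'$ as in (b) with
$|(A\cap A')\setminus Z|>2^{-r\lambda/2}z$, call $(A\cap A')\setminus Z$ a \emph{piece} and add
$A\cup A'$ to $Z$. Points of different pieces share no $J$-cell and no $J'$-cell, so they differ
in $h_i$ for every $i\in I$. The union $Y$ of the pieces thus has $s_I(Y)\le z$, and
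$|Y|\le2^{-r\lambda}|X|$ by \eqref{eq:stable}. Each step adds at most $2z$ points to $Z$, so at
the end $|Z|\le2^{1+r\lambda/2}|Y|\le2^{1-r\lambda/2}|X|$.

Delete all these sets $Z$, and let $\Omega$ be what remains. For large $r_0$ we have
$|\Omega|\ge|X|/2$, and (a) follows. For $z\le2^{-r_0}s_I$, part (b) follows by rounding $z$ up
to the form $2^{-r}s_I$. For larger $z$ it follows from $|A|\le z$.
\end{proof}

From now on, matrices are indexed by $\Omega$. Let $E_J(x,y)=1/s_J$ if $x$ and $y$ lie in the
same $J$-cell, and $E_J(x,y)=0$ otherwise. Note that $E_J^2\le E_J$ entrywise.

\begin{lemma}\label{lem:mix}
There is a positive integer $u\le C\ln\ln n$ such that
$\tr(E_JE_{J'})^{2u}\le2^u|\Omega|/s_{J\cup J'}$ for all $J,J'$.
\end{lemma}
\begin{proof}
Let $I=J\cup J'$. Suppose that $f\ge0$, $\|f\|_1\le1$ and $\|f\|^2\le\rho/s_I$, where
$\rho\ge1$. Let $g=E_Jf$ and $g'=E_{J'}g$. We claim that
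\begin{equation}\label{eq:nash}
\|g'\|^2\le C(\ln n)^2\rho^{1-\lambda/8}/s_I.
\end{equation}
On each $J$-cell $c$ the function $g$ has a constant value $g_c$. We have
$\|g\|_1\le\sum_cs_Jg_c\le1$, and $\|g\|^2\le\sum_cs_Jg_c^2\le\|f\|^2$ by Cauchy--Schwarz. The
same bounds hold for $g'$ on the $J'$-cells. Moreover
$\|g'\|^2\le\sum_cs_{J'}(g'_c)^2=\langle g,g'\rangle$.

Put $z=s_I/\sqrt\rho$. The points where $g\le1/z$ or $g'\le1/z$ contribute at most
$2/z=2\sqrt\rho/s_I$ to $\langle g,g'\rangle$. Split the cells with $g_c>1/z$ into $O(\ln n)$
groups, within each of which $g_c$ varies by a factor of at most $2$. A group $A$ of volume
$\alpha$ has $\alpha\le z$, and $g\le2\|f\|/\sqrt\alpha$ on it. Group the cells of $g'$ in the
same way. For groups $A,A'$ of volumes $\alpha,\alpha'$, Lemma~\ref{lem:prune}(b) gives
\[ |\Omega\cap A\cap A'|\le
\min\big\{\min(\alpha,\alpha'),\ C\max(\alpha,\alpha')\rho^{-\lambda/4}\big\}
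\le C\sqrt{\alpha\alpha'}\,\rho^{-\lambda/8}. \]
So each pair of groups contributes at most $C\|f\|^2\rho^{-\lambda/8}$, which proves
\eqref{eq:nash}.

Start from $f=e_x$ and $\rho=n$, and apply \eqref{eq:nash} $u$ times. The final $\rho$ satisfies
$\ln\rho\le(1-\lambda/8)^u\ln n+C\ln\ln n$, which is at most $u\ln2$ for a suitable
$u=O(\ln\ln n)$. Every column of $(E_{J'}E_J)^u$ thus has squared norm at most $2^u/s_I$. The
trace of the square of a matrix is at most its squared Frobenius norm, and the lemma follows.
\end{proof}

\subsection{Decomposing the Projection}

For weights $w:\Omega\to[0,\infty)$, define the subspaces
\[ V_i=\big\{\big(w(x)a_i(x)\theta_{h_i(x)}\big)_{x\in\Omega}:\theta\in\R^N\big\},
\qquad V_J=\sum_{i\in J}V_i. \]
Let $\Pi_J$ be the orthogonal projection onto $V_J$, let $\Pi_\emptyset=0$, and put
\[ R_J=\sum_{K\subseteq J}(-1)^{|J\setminus K|}\Pi_K,\qquad\text{so that}\qquad
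\Pi_J=\sum_{K\subseteq J}R_K. \]
The matrix $R_J$ is symmetric, has norm at most $2^m$, and satisfies $\Pi_JR_J=R_J$. It is block
diagonal with respect to the $J$-cells, because each $V_i$ with $i\in J$ is closed under
multiplication by the indicator of a $J$-cell. Define the even integers $q_J=2(20u)^{|J|-1}$,
and measure concentration at a point $x$ by
\[ \psi_x(w)=\max_J\big(s_J\,R_J^{q_J}(x,x)\big)^{1/q_J}\in[0,2^m\sqrt n\,]. \]
The main step is that a uniform bound $v$ on $\psi$ improves to $O(\sqrt v)$ on average.

\begin{lemma}\label{lem:improve}
There is $C_1\ge1$ such that if $v\ge1$ and $\psi_x(w)\le v$ for all $x\in\Omega$, then
$\sum_x\psi_x(w)^2\le C_1v|\Omega|$.
\end{lemma}
\begin{proof}
By Jensen's inequality it suffices to show that, for every $I$,
\begin{equation}\label{eq:trace}
\tr R_I^{q_I}\le(C\sqrt v)^{q_I}\,|\Omega|/s_I.
\end{equation}
For $I=\{i\}$ the trace is $\dim V_i$, and Lemma~\ref{lem:prune}(a) applies. So let $|I|\ge2$,
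and put $B=\sum_{J\subsetneq I}R_J=\Pi_I-R_I$.

\emph{Step 1: only pairs that cover $I$ survive.} Fix $K\subsetneq I$. For $I'\subseteq I$, let
$G_{I'}$ be the sum of $R_JR_{J'}$ over all $J\subsetneq I$ and $J'\subseteq K$ with
$J\cup J'=I'$. For every $I_0\subsetneq I$,
\[ \sum_{I'\subseteq I_0}G_{I'}=\Pi_{I_0}\Pi_{K\cap I_0}=\Pi_{K\cap I_0}
=\sum_{I'\subseteq I_0}R_{I'}\one\{I'\subseteq K\}. \]
By M\"obius inversion, $G_{I'}=R_{I'}\one\{I'\subseteq K\}$ for all $I'\subsetneq I$. Therefore
\begin{equation}\label{eq:connected}
(\Id-B)\Pi_K=\Pi_K-\sum_{I'\subseteq I}G_{I'}=-G_I.
\end{equation}
On the space $\bigoplus_{J\subsetneq I}\R^\Omega$ define the block matrix $\calK$ and the map
$\Phi$ by
\[ \calK_{J,K}=-\sum_{J'\subseteq K:\ J\cup J'=I}R_JR_{J'},\qquad
\Phi\big((z_J)_J\big)=\sum_J\Pi_Jz_J. \]
Since $\Pi_JR_J=R_J$, equation \eqref{eq:connected} says that $(\Id-B)\Phi=\Phi\calK$. The range
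of $\Phi$ is $V_I$, on which $\Id-B=R_I$. So the restriction of $R_I$ to $V_I$ is similar to the
map that $\calK$ induces on the quotient by $\ker\Phi$. Its eigenvalues, with multiplicity, are
therefore among those of $\calK$. Also, $R_I$ vanishes on $V_I^\perp$.

Weyl's inequality \citep{Wey49} states that for any square matrix and any $q>0$, the sum of the
$q$th powers of the moduli of the eigenvalues is at most the same sum for the singular values.
Writing $\mathrm{sv}_j$ for singular values, we obtain
\begin{equation}\label{eq:weyl}
\tr R_I^{q_I}\le\sum_j\mathrm{sv}_j(\calK)^{q_I}.
\end{equation}

\emph{Step 2: $\calK$ has few large singular values.} Let $q=q_I/(20u)$, so that $2\le q_J\le q$
for $J\subsetneq I$. Fix $\tau\in(0,1]$ and put $b=(v/\tau)^q$. Let $R'_J$ be the part of the
spectral decomposition of $R_J$ with eigenvalues of modulus greater than $\tau$. Then
$\|R_J-R'_J\|\le\tau$, and $R'_J$ is block diagonal with respect to the $J$-cells. By
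Cauchy--Schwarz in an eigenbasis,
\[ |R'_J(x,y)|\le\tau^{1-q_J}\sqrt{R_J^{q_J}(x,x)\,R_J^{q_J}(y,y)}\le b/s_J. \]
Thus $|R'_J|\le bE_J$ entrywise.

Let $J,J'\subsetneq I$ with $J\cup J'=I$, and let $A=R'_JR'_{J'}$. Entrywise domination and
Lemma~\ref{lem:mix} give
\[ \sum_j\mathrm{sv}_j(A)^{4u}=\tr(AA^\top)^{2u}\le b^{8u}\tr(E_J^2E_{J'}^2)^{2u}
\le b^{8u}\,2^u|\Omega|/s_I. \]
Since $8uq+4u\le10uq=q_I/2$, the number of singular values of $A$ above $\tau$ is at most
\[ n_\tau=(v/\tau)^{q_I/2}\,2^u|\Omega|/s_I. \]
We also have $\|R_JR_{J'}-A\|\le2^{m+1}\tau$, and $\calK$ is assembled from at most $8^m$ such
products. So $\calK$ is within $C_0\tau$ in norm of a matrix of rank at most $8^mn_\tau$. It
therefore has at most $8^mn_\tau$ singular values above $C_0\tau$. We may take
$C_0\ge\|\calK\|$. Summing over $\tau=2^{-r}$ and using $u\le q_I$,
\[ \sum_j\mathrm{sv}_j(\calK)^{q_I}\le\sum_{r\ge1}(C_02^{1-r})^{q_I}\,8^mn_{2^{-r}}
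\le(C\sqrt v)^{q_I}|\Omega|/s_I. \]
Together with \eqref{eq:weyl}, this proves \eqref{eq:trace}.
\end{proof}

\subsection{Choosing the Weights}

\begin{lemma}\label{lem:weights}
There are weights $w\ge0$, not all zero, with $\psi_x(w)\le18C_1$ for all $x\in\Omega$.
\end{lemma}
\begin{proof}
Let $V_J^1$ be the space $V_J$ for the all-ones weights, so that $V_J=wV_J^1$. For positive
weights its dimension is constant, and so $\psi$ is continuous on $(0,\infty)^\Omega$. For each
$\beta>0$, Brouwer's theorem gives $\nu^\beta\in[0,2^m\sqrt n\,]^\Omega$ such that
\[ \nu^\beta=\psi(w^\beta),\qquad\text{where }w^\beta(x)=\exp(-\beta\nu^\beta_x). \]
Keeping $n$ fixed, let $\beta\to\infty$ along a sequence on which $\nu^\beta$ converges to some
$\nu$.

Fix $v\ge1$, let $S=\{x:\nu_x\le v\}$, and suppose that $S\ne\emptyset$. We claim that
\begin{equation}\label{eq:limit}
\psi_x(w^\beta\one_S)\longrightarrow\nu_x\one\{x\in S\}\qquad\text{for all }x.
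\end{equation}
This is clear if $S=\Omega$. Otherwise
$\epsilon_\beta=\max_{\Omega\setminus S}w^\beta/\min_Sw^\beta$ tends to $0$. Let plain symbols
refer to the weights $w^\beta$, let tildes refer to $w^\beta\one_S$, and let $P$ be the
coordinate projection onto $S$. Then $\tilde V_J=PV_J$, and consequently
$P\Pi_J=\tilde\Pi_J\Pi_J$. There is a finite $\gamma$, independent of $\beta$, such that every
element of $PV_J^1$ equals $Pf$ for some $f\in V_J^1$ with $\|f-Pf\|\le\gamma\|Pf\|$. Multiplying
by $w^\beta$ shows that every unit vector of $\tilde V_J$ is within $\gamma\epsilon_\beta$ of
$V_J$. Hence
\[ \|P\Pi_J-\tilde\Pi_J\|=\|\tilde\Pi_J(\Pi_J-\Id)\|\le\gamma\epsilon_\beta\longrightarrow0. \]
It follows that $PR_J-\tilde R_J\to0$. Since $\tilde R_J=\tilde R_JP$, induction on $q$ gives
$PR_J^q-\tilde R_J^q\to0$ for all $q\ge1$. This proves \eqref{eq:limit}.

For large $\beta$, Lemma~\ref{lem:improve} applies to $w^\beta\one_S$ with the bound $2v$. In the
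limit, $\sum_{x:\nu_x\le v}\nu_x^2\le2C_1v|\Omega|$, which is trivially true when $S$ is empty.
So at most $8C_1|\Omega|/v$ points have $v/2<\nu_x\le v$. Summing over $v=9C_12^j$, $j\ge1$, at
most $\frac89|\Omega|$ points have $\nu_x>9C_1$. Thus $S$ is nonempty for $v=9C_1$, and by
\eqref{eq:limit} we may take $w=w^\beta\one_S$ with $\beta$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Take the weights of Lemma~\ref{lem:weights}, and put $v=18C_1$. The matrix norm
\[ \|A\|_*=\max\Big\{\max_x\sum_y|A(x,y)|,\ \ n^{\delta/2}\max_{x,y}|A(x,y)|\Big\} \]
is submultiplicative. The matrix $R_I^{q_I}$ is positive semidefinite, so its entries are at most
$v^{q_I}/s_I$ in modulus. It has at most $s_I$ nonzero entries in each row. By \eqref{eq:big},
$\|R_I^{q_I}\|_*\le v^{q_I}$.

Let $B=\Pi_I-R_I$, which is a signed sum of the $\Pi_J$ with $J\subsetneq I$. Checking on $V_I$
and on $V_I^\perp$ separately shows that
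\[ \Pi_I=R_I^{q_I}+\Id-(\Id-B)^{q_I}. \]
The last two terms form a polynomial in $B$ with no constant term. Hence
\[ \|\Pi_I\|_*\le v^{q_I}+\Big(1+\sum_{J\subsetneq I}\|\Pi_J\|_*\Big)^{q_I}. \]
We have $q_I\le C(\ln\ln n)^{m-1}$. By induction on $|I|$, the matrix $\Pi=\Pi_{[m]}$ satisfies
$\|\Pi\|_*\le L/2$ for $L=\exp(C(\ln\ln n)^{m^2})$. For large $n$, all entries of $\Pi$ are then
at most $1/2$.

Let $x$ be a point of maximum weight, and let $c=(\Id-\Pi)e_x$. Then $c(x)\ge1/2$ and
$\sum_{y\ne x}|c(y)|\le L/2$. The vector $c$ is orthogonal to $V_{[m]}$, which contains
$(w(y)\langle\theta,\phi(y)\rangle)_y$ for every $\theta$. Therefore
$\sum_yc(y)w(y)\phi(y)=0$, and
\[ \phi(x)=-\sum_{y\ne x}\frac{c(y)w(y)}{c(x)w(x)}\,\phi(y) \]
is an $L$-combination.
\end{proof}

\section{Applications}

\emph{Tuning a filter.} An instance has $k-1$ items with $d$ attributes each, and the attributes
are perturbed independently with densities at most $\sigma$. A heuristic discards each item whose
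$i$th attribute is at most $x_i$ for some $i$, and passes the rest to an arbitrary solver. The
quality of the output is constant on the boxes cut out by the attributes. By
Corollary~\ref{cor:main}, the $d$ thresholds can be tuned jointly with regret $T^{2/3+o(1)}$,
using one run of the solver per instance.

\emph{Posted prices.} A seller offers one item to $d$ buyers in turn, at prices $x_1,\dots,x_d$,
and observes only the revenue. The buyers' values are independent, with densities at most $\sigma$
that an adversary chooses afresh in each round. The revenue is linear on each of $2^d$ boxes, so
the regret is $T^{2/3+o(1)}$ under any constraints on the price vector.

\emph{Oblique and curved boundaries.} Suppose that the payoff is constant between independently
perturbed level sets of $d$ known functions of the parameters, each with values in $[0,1)$. Linear
functions give hyperplanes in fixed directions, as in \citet{MBB26}. Corollary~\ref{cor:main}
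applies with $\calD$ equal to the image of the parameter space under these functions.

\emph{Mixed smoothness.} The method also applies to smoother means. The exponent below is the
optimal one for a single variable \citep[see][]{Sin21}.

\begin{corollary}
Let $r\ge1$ be an integer, and let $f_t:[0,1)^d\to[0,1]$ be any random functions, independent of
$x_t$ given the past. Suppose that the derivatives $\partial^aF_t$, $a\in\{0,\dots,r\}^d$, are
continuous and bounded by $1$. Then for every $\delta>0$, Algorithm~\ref{alg} with suitable inputs
satisfies
\[ \sup_{x\in\calD}\E\sum_t\big(f_t(x)-f_t(x_t)\big)\le C_{d,r,\delta}\,T^{(r+1)/(2r+1)+\delta}. \]
\end{corollary}
\begin{proof}
In Observation~\ref{obs:grid} take $\kappa=1$, and replace $g(z^{(j)})$ by the Taylor polynomial
of degree $r-1$ at $z^{(j)}$, evaluated at $z$. For $j\ge1$, the value $\Delta_jg(z)$ is then the
integral of $g^{(r)}$ against a signed measure of total variation at most $2Q^{r(1-j)}$. Applying
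this in each coordinate gives $|\Delta_jF_t|\le CQ^{r(d-|j|)}$. On each cell $\Delta_jF_t$ is a
polynomial with $r^d$ coefficients. So we obtain features of bounded sparsity with
$N\le CQ^{\ell+d}$ and $\epsilon\le CQ^{-r\ell}$. Restricting to a $1/T$-net of $\calD$ costs at
most $d$. Take $Q=\lceil2T^{1/((2r+1)\ell)}\rceil$ with $\ell$ large, and apply
Theorems~\ref{thm:alg} and~\ref{thm:dep}.
\end{proof}

\end{document}
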